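\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\thin}{\mathcal{A}_{\mathrm{thin}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Fairness in Matching under Misspecified Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When merits are uncertain, a fair matching lottery should give each individual the prospects that she would have if merits were revealed. This requirement refers to the true distribution of merits, which can only be estimated. Treating an estimate as the truth can destroy fairness in a large market, however small the error in each prediction. We show that a simple strategyproof mechanism keeps these errors from accumulating. If the tail probabilities of every merit are known within a factor $\beta$, it gives every individual at least a $1/\beta$ fraction of each of her true entitlements. Its precise guarantee for $n$ individuals, $1/(\beta(1-(1-1/\beta)^n))$, is optimal for every $n$ and $\beta$. The proof rests on a comparison theorem for finite matching markets: an individual's random type affects another's prospects only through her demand function, and it does so monotonically. We also determine the optimal rates for estimates that are accurate only on average. Finally, we show that fairness to overlapping groups can be learned without any model of the merits, from a sample whose size does not depend on the number of individuals.
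\end{abstract}

\section{Introduction}

Schools, employers and platforms allocate resources on the basis of merits that they cannot observe. \citet{DKSK23}, extending the work of \citet{SKJ21} on rankings, derive a notion of individual fairness from this uncertainty. Merits are drawn from a distribution $\Gamma$. Individual $x$ is entitled to one of her top $k$ choices with the probability $\ell_{x,k}$ that the Gale--Shapley algorithm would give her one if the merits were revealed. A lottery is $\phi$-fair if it delivers a $\phi$ fraction of every entitlement. One 1-fair lottery is Thompson sampling, which draws merits from $\Gamma$ and runs Gale--Shapley.

These guarantees require access to $\Gamma$ itself, whereas a principal who uses machine learning has only an estimate $\hG$. The first open question of \citet{DKSK23} is how to obtain an estimate good enough to give guarantees with respect to the truth.

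The obstacle is that errors about different people add up. Suppose that an applicant gets a place only if fewer than half of $n$ stronger candidates compete for it. Each competes with probability $0.49$, but the model says $0.51$. For large $n$, she is entitled to a place almost surely, and the model almost never gives her one. This happens even if her own merits are predicted perfectly. It suggests that predictions must become more accurate as the market grows. We show that they need not.

\paragraph{Contributions.}
We analyze \emph{thinned Thompson sampling}, which sets aside a random fraction of the individuals and applies Thompson sampling to the rest. Our results describe how much must be known about $\Gamma$.

\begin{enumerate}
\item \emph{A bound on each merit's tail suffices for fairness to every individual.} Suppose that each merit's tail probabilities are known within a factor $\beta$. Then the best fairness level that can be guaranteed is exactly
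\begin{equation}\label{eq:phistar}
\phi^*(n,\beta)=\frac{1}{\beta\,\bigl(1-(1-1/\beta)^n\bigr)}\;\ge\;\frac1\beta ,
\end{equation}
and our mechanism attains it (Theorem~\ref{thm:main}). A market with $n^2$ misestimated merits is thus no harder than a contest for a single prize. We also find the optimal worst-case tradeoff with the principal's utility.

\item \emph{Average accuracy suffices for average fairness.} If the estimate is wrong about a $\delta$ fraction of individuals, the optimal average shortfall is $\Theta(\delta^{1/2})$. If its excess log loss is $\delta$ per individual, the optimum is $\Theta(\delta^{1/3})$ (Theorem~\ref{thm:average}).

\item \emph{Aggregate accuracy suffices for fairness to groups.} A predictor that gets aggregate demand approximately right is enough, even if it is wrong about every individual (Theorem~\ref{thm:groups}). Such a predictor can be learned with no assumption on how merits depend on features (Corollary~\ref{cor:agnostic}).

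\item \emph{Dependence between resources cannot be ignored.} If each resource has a perfect model of its own, but their dependence is unknown, the best fairness level is $\Theta(n^{-1/2})$ (Theorem~\ref{thm:columns}).
\end{enumerate}

The main technical result is a comparison theorem (Theorem~\ref{thm:compare}). It says that lowering the demand functions of some individuals can only improve the prospects of any other individual. The statement is exact in every finite market, and it requires no coupling of true and predicted merits. This matters because in the first and third results, an individual's true and predicted merit vectors may be at total variation distance close to $1$.

\section{Preliminaries}

\subsection{The Setting and Fairness}

There are $n$ individuals and $m$ resources. Each resource has one or more seats, and there are $n$ seats in total. The one-to-one case $m=n$ is the main setting of \citet{DKSK23}, and all of our impossibility results hold there. Each individual $x$ ranks the resources and has a merit $v_{x,y}$ for each resource $y$. The matrix $V=(v_{x,y})$ is drawn from $\Gamma$. Its rows correspond to individuals and its columns to resources. Ties in merit are broken by a fixed order on individuals, and all comparisons between individuals include this tie-breaking.

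The \emph{outcome} of a market is its individual-optimal stable matching \citep{GS62}. Let $\ell_{x,k}$ be the probability under $\Gamma$ that the outcome gives $x$ one of her top $k$ resources. For a lottery over matchings, let $F_{x,k}$ be the corresponding probability.

\begin{definition}
A lottery is \emph{$\phi$-fair} for $\Gamma$ if $F_{x,k}\ge\phi\,\ell_{x,k}$ for all $x,k$. The \emph{shortfall} of individual $x$ is $\max_k(\ell_{x,k}-F_{x,k})^+$.
\end{definition}

The principal derives utility $\mu_{x,y}\ge0$ from assigning $x$ to $y$, and utilities add across assignments.

\subsection{The Principal's Estimate and Mechanism}

\begin{definition}[Envelope]
Let $\hG$ have independent entries with tails $q_{x,y}(t)=\PP[\hat v_{x,y}>t]$, and let $\beta\ge1$. We call $\hG$ a \emph{$\beta$-envelope} of $\Gamma$ if for all $x,y,t$, almost surely,
\[
q_{x,y}(t)/\beta\;\le\;\PP_\Gamma[\,v_{x,y}>t\mid\text{all other entries of }V\,]\;\le\;q_{x,y}(t).
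\]
\end{definition}

For independent merits, this says that the principal has an upper estimate of each tail that is off by a factor of at most $\beta$.

Given an estimate $\hG$ and a retention probability $\rho\in(0,1]$, the mechanism $\thin(\hG,\rho)$ proceeds as follows.
\begin{enumerate}
\item Retain each individual independently with probability $\rho$. Repeat if nobody is retained.
\item Draw merits from $\hG$, and run Gale--Shapley on the retained individuals and all resources.
\item Let the other individuals choose among the remaining seats in a fixed order.
\end{enumerate}
The mechanism is strategyproof for the individuals. For any fixed random choices, retained individuals face Gale--Shapley with fixed priorities, which is strategyproof \citep{DF81,Roth82}. The others face a serial dictatorship.

We will bound the probability that an individual is retained and does well in Step~2. The repetition in Step~1 multiplies such a probability by $1/(1-(1-\rho)^n)\ge1$. We ignore the repetition except where this factor is needed.

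\subsection{Types, Demand and Envy}

The analysis uses markets with incomplete lists. A \emph{type} $\theta$ consists of a ranked list of some of the resources and a merit in $\mathbb{R}\cup\{+\infty\}$ for each listed resource. An individual with an empty list is \emph{absent}.

A \emph{cutoff vector} $C$ assigns to each resource $y$ an upward-closed, possibly empty set $C_y\subseteq\mathbb{R}\cup\{+\infty\}$. The \emph{demand} $d(\theta,C)$ is the first resource $y$ on the list for which the merit lies in $C_y$. If there is none, the type demands nothing. The \emph{demand function} of a random type is the map $(y,C)\mapsto\PP[d(\theta,C)=y]$.

A possibly partial matching is \emph{envy-free} if nobody prefers to her assignment a resource held by someone with less merit for it. The following form of the optimality of Gale--Shapley is well known \citep[see][]{WR18}.

\begin{proposition}\label{prop:envy}
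Every individual weakly prefers the outcome of a market to any envy-free matching $N$.
\end{proposition}
\begin{proof}
Otherwise, let $u$ be the first individual whom Gale--Shapley rejects from her resource $y=N(u)$. At that moment $y$ is filled with individuals better than $u$, and $N$ does not assign all of them to $y$. One who is not so assigned has not yet been rejected by her resource in $N$, if she has one. Hence she prefers $y$ to her assignment in $N$, which contradicts envy-freeness.
\end{proof}

A \emph{bar} at a resource is a threshold in its tie-broken merit order. A stable matching defines a bar at each resource. Everyone passes it if there is a free seat, and otherwise those at least as good as the worst holder pass. By stability, each individual holds her favorite listed resource among those whose bars she passes, and she is unmatched only if there is none. Conversely, any matching with this property, for any choice of bars, is envy-free.

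\section{Discussion and Related Work}

\subsection{Optimism and Thinning}

An individual has two reasons to object to an estimate: it may understate her own merits, or it may overstate the competition. An envelope removes the first objection by being optimistic about everyone. Optimism makes the second objection worse, and thinning removes it. The price is a probability of about $1-1/\beta$ of being served late, and Theorem~\ref{thm:main} shows that the resulting loss is unavoidable.

It is important to remove whole individuals. Lowering a competitor's merit for one resource sends her to another, where she may do more harm.

\subsection{Related Work}

\paragraph{Fairness under Uncertain Merits.}
\citet{SKJ21} and \citet{DKSK23} analyze the error caused by sampling from the correct distribution. \citet{Shen23} study assignment under a given distribution of priorities, and \citet{Aziz26} study ex-ante improvements of school choice lotteries. The closest work on prediction errors is that of \citet{DKKS24}. For rankings, they prove Lipschitz stability in the predictions and derive multigroup guarantees from multiaccuracy and multicalibration. Their bounds are two-sided and, at a fixed level of accuracy, grow with the number of individuals. Ours are one-sided, as is $\phi$-fairness. They cover matchings and do not grow with that number.

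\paragraph{Supply and Demand in Matching Markets.}
\citet{AL16} show that demand functions determine the stable matchings of a continuum market. Finite markets can be very sensitive, since one additional individual can change the prospects of nearly everyone \citep{AKL17}. Theorem~\ref{thm:compare} holds despite this sensitivity. \citet{GT24} give compact descriptions of how one applicant's list affects the outcome and the options of others under fixed priorities. Lemma~\ref{lem:list} is in the same spirit. Its part~(a) is the familiar menu property, and its proof adapts the counting argument behind the lattice of stable matchings. Lemma~\ref{lem:few} bounds rejection chains by deferring random choices, as in \citet{IM05}.

\paragraph{Learning for Mechanism Design.}
Shifting an estimate in a safe direction and then invoking monotonicity is an established technique for auctions \citep{GHZ19}. The learner in Corollary~\ref{cor:agnostic} is the standard boosting procedure from work on multicalibration and outcome indistinguishability \citep{HKRR18,DKRRY21}. Our contribution there is to identify a family of tests that suffices for every market size.

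\section{Technical Results}

We first make the example from the introduction precise.

\begin{example}\label{ex:pool}
Fix $\beta>1$. For $i=1,\dots,K$, individuals $u_i$ and $w_i$ both rank resource $a_i$ first. There, $u_i$ has merit $2$, while $w_i$ has merit $3$ with probability $p$ and merit $1$ otherwise, independently across $i$. Everyone else has merit $0$ there. Each $u_i$ next ranks a pool of $s=\lceil K(1+1/\beta)/4\rceil$ resources, and an individual $x_0$ ranks this pool first. At the pool, the $u_i$ beat $x_0$, who beats everyone else. All other merits are constant, and filler resources balance the market.

Individual $x_0$ obtains a pool resource exactly when fewer than $s$ of the $w_i$ have merit $3$. Let $p=1/(2\beta)$ under $\Gamma$ and $p=1/2$ under $\hG$, so that $\hG$ is a $\beta$-envelope of $\Gamma$. As $K\to\infty$, we have $\ell_{x_0,s}\to1$. Yet Thompson sampling from $\hG$ gives $F_{x_0,s}\to0$.
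\end{example}

\subsection{A Comparison Theorem for Finite Markets}

Fix an individual $x$ and a rank $k$. We say that $x$ \emph{succeeds} if the outcome gives her one of the first $k$ resources on her list, and that she \emph{fails} otherwise.

Another individual $z$ may be accepted and later rejected by many resources, starting a rejection chain each time. Nevertheless, her effect on $x$ is decided by her demand at a single cutoff vector.

\begin{lemma}\label{lem:list}
Fix the types of all individuals except $z$.
\begin{enumerate}
\item[(a)] There is a cutoff vector $W$ such that, for every type $\theta$ of $z$, the outcome gives her $d(\theta,W)$.
\item[(b)] Let $x\ne z$. Either $x$ fails for every type of $z$, or there are a cutoff vector $C$ and a set $H$ of resources such that, for every type $\theta$ of $z$,
\[
x\text{ fails}\iff d(\theta,C)\in H .
\]
\end{enumerate}
\end{lemma}

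\begin{proof}
A \emph{bid} $(y,t)$ is the type that lists only $y$, with merit $t$. Let $M_{y,t}$ be the outcome when $z$ has this type. The bid \emph{wins} if $z$ obtains $y$, and \emph{loses} otherwise. For part~(b), it is \emph{harmful} if $x$ fails.

\emph{Step 1: bids at one resource.}
Let $t<t'$. If $(y,t)$ wins, then $M_{y,t}$ remains envy-free when the merit is raised to $t'$. By Proposition~\ref{prop:envy}, the bid $(y,t')$ wins as well, and everyone weakly prefers $M_{y,t'}$ to $M_{y,t}$.

Whether or not $(y,t)$ wins, everyone other than $z$ weakly prefers $M_{y,t}$ to $M_{y,t'}$. To see this, lower the merit to $t$ and consider $M_{y,t'}$. It remains envy-free unless $z$ holds $y$ and now has less merit than someone who would prefer $y$. In that case all other holders of $y$ also beat $z$, so leaving $z$ unmatched gives an envy-free matching. Proposition~\ref{prop:envy} applies either way.

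Consequently, the set $W_y$ of winning merits and the set $B_y$ of harmful merits are upward closed, and all winning bids at $y$ give the same outcome. Two nonempty upward-closed sets intersect, so
\begin{equation}\label{eq:nested}
B_y\ne\emptyset\quad\Longrightarrow\quad W_y\subseteq B_y .
\end{equation}

\emph{Step 2: from a full type to its bids.}
View $\theta$ as a sequence of bids $(y_1,t_1),(y_2,t_2),\dots$ in order of preference, and let $M$ be the outcome under $\theta$. Suppose that $M$ gives $z$ none of $y_1,\dots,y_{i-1}$. Modify $M$ by leaving $z$ unmatched unless she holds $y_i$. The result is envy-free in the market where $z$ makes only bid $i$. By Proposition~\ref{prop:envy},
\begin{equation}\label{eq:onebid}
\text{if $M(z)=y_i$, then bid $i$ wins;}\qquad\text{if bid $i$ is harmful, then $x$ fails in $M$.}
\end{equation}

\emph{Step 3: combining bids.}
Let bid $j$ be the first winning bid, and let $N_0=M_{y_j,t_j}$. If no bid wins, let $j$ be one more than the length of the list, and let $N_0$ be the outcome when $z$ is absent. For $1\le i<j$, let $N_i=M_{y_i,t_i}$. We construct an envy-free matching $N$ for the full type $\theta$ such that $N(z)=N_0(z)$, and every other individual has her assignment from one of $N_0,\dots,N_{j-1}$.

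At each resource $y$, take the highest of the bars defined by these matchings. Let it come from $N_{i(y)}$, choosing $i(y)=0$ whenever possible. Let $N$ send each individual other than $z$ to her favorite listed resource whose new bar she passes, if there is one. Write $n_y$ and $n^i_y$ for the number of individuals other than $z$ at $y$ in $N$ and in $N_i$. We make three observations.
\begin{itemize}
\item Anyone other than $z$ who holds $y$ in $N_{i(y)}$ is sent to $y$, because the bar at $y$ is unchanged and no other bar is lower. Hence $n_y\ge n_y^{i(y)}$.
\item If $i(y)\ne0$, then $y$ is full in $N_{i(y)}$, where $z$ is unmatched. Hence $n_y^{i(y)}\ge n_y^0$ for every $y$.
\item Anyone sent to a resource also passes its bar in $N_0$, and so is matched in $N_0$. Hence $\sum_y n_y\le\sum_y n^0_y$.
\end{itemize}
All of these inequalities must therefore be equalities. Apart from $z$, the holders of $y$ in $N$ are exactly its holders in $N_{i(y)}$, and $N$ and $N_0$ leave the same individuals unmatched. So everyone other than $z$ has her assignment from some $N_i$.

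If bid $j$ exists, then $n_{y_j}=n^0_{y_j}$ leaves a seat free. This forces $i(y_j)=0$, so $z$ passes the new bar at $y_j$, and we assign her there. For $i<j$, she does not pass the bar of $N_i$ at $y_i$, and hence does not pass the new bar. Thus $N$ is envy-free. By Proposition~\ref{prop:envy}, everyone weakly prefers $M$ to $N$.

\emph{Step 4: conclusion.}
By Step~3, $z$ does at least as well as her first winning bid. By \eqref{eq:onebid}, she never obtains the resource of a losing bid. This proves~(a).

For~(b), removing $z$ from an outcome leaves an envy-free matching. So if $x$ fails when $z$ is absent, then she always fails. Assume otherwise, and set
\[
C_y=W_y\cup B_y,\qquad H=\{y:B_y\ne\emptyset\}.
\]
Suppose that $d(\theta,C)=y_i$. All earlier bids are then losing and harmless. If $y_i\in H$, then bid $i$ is harmful by \eqref{eq:nested}, and $x$ fails by (a) and \eqref{eq:onebid}. If $y_i\notin H$, then bid $i$ is winning and harmless. In that case $x$ has a top-$k$ resource in every matching used in Step~3, and therefore in $N$ and in $M$. The same reasoning applies if $\theta$ demands nothing at $C$.
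\end{proof}

Note that $W$, $C$ and $H$ depend on neither the merits nor the list of $z$.

\begin{theorem}[Comparison theorem]\label{thm:compare}
Let $\theta=(\theta_1,\dots,\theta_n)$ be random types with an arbitrary joint distribution, and let $\hat\theta_1,\dots,\hat\theta_n$ be independent random types. Fix $x$, $k$ and $\alpha\ge0$. Suppose that almost surely, for all cutoff vectors $C$,
\begin{align}
\PP[d(\hat\theta_z,C)=y]&\le\PP[d(\theta_z,C)=y\mid\theta_{-z}]\qquad\text{for all $y$ and all $z\ne x$},\label{eq:others}\\
\PP[d(\hat\theta_x,C)\text{ is in the top }k]&\ge\alpha\,\PP[d(\theta_x,C)\text{ is in the top }k\mid\theta_{-x}].\label{eq:own}
\end{align}
Then $\PP[x\text{ succeeds under }\hat\theta]\ge\alpha\,\PP[x\text{ succeeds under }\theta]$.
\end{theorem}

\begin{proof}
Take $\hat\theta$ independent of $\theta$, and let $P_z$ be the probability of success under
\[
(\theta_1,\dots,\theta_z,\hat\theta_{z+1},\dots,\hat\theta_n).
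\]
To compare $P_{z-1}$ with $P_z$, condition on the $n-1$ types that the two markets share. The law of $\hat\theta_z$ is unaffected. The law of $\theta_z$ becomes its law given $\theta_1,\dots,\theta_{z-1}$. This is a mixture of its laws given $\theta_{-z}$, so it still satisfies the hypothesis.

Let $z\ne x$. By Lemma~\ref{lem:list}(b), either $x$ fails in both markets, or her probability of failure is the sum over $y\in H$ of the probabilities that $z$ demands $y$ at $C$. So \eqref{eq:others} gives $P_{z-1}\ge P_z$. For $z=x$, Lemma~\ref{lem:list}(a) and \eqref{eq:own} give $P_{x-1}\ge\alpha P_x$. Chaining these inequalities yields $P_0\ge\alpha P_n$.
\end{proof}

\subsection{The Optimal Fairness Guarantee}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\beta\ge1$, and let $\phi^*=\phi^*(n,\beta)$ be as in \eqref{eq:phistar}.
\begin{enumerate}
\item[(a)] In every market with $n$ individuals, $\thin(\hG,1/\beta)$ is $\phi^*$-fair for every $\Gamma$ of which $\hG$ is a $\beta$-envelope.
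\item[(b)] There are a market with $n$ individuals and an estimate $\hG$ for which no lottery is $\phi$-fair for all such $\Gamma$, for any $\phi>\phi^*$. This holds even if $\Gamma$ is known to have independent entries.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix an individual $z$ with ranking $y_1,y_2,\dots$ and a cutoff vector $C$. Write $q_i=\PP[\hat v_{z,y_i}\in C_{y_i}]$. Condition on the other rows of $V$, and reveal the true merits of $z$ in the order of her ranking. Whatever has been revealed so far, the $i$th merit lies in $C_{y_i}$ with probability between $q_i/\beta$ and $q_i$. For her true type $\theta_z$, this gives
\begin{align}
\PP[d(\theta_z,C)=y_i\mid\theta_{-z}]&\ge\frac{q_i}{\beta}\prod_{j<i}(1-q_j),\label{eq:env1}\\
\PP[d(\theta_z,C)\text{ is in the top }k\mid\theta_{-z}]&\le1-\prod_{j\le k}(1-q_j).\label{eq:env2}
\end{align}
Formally, one first obtains these bounds for open rays with rational endpoints. On $\mathbb{R}$, every upward-closed set is a pointwise limit of such rays, so almost surely they hold for all $C$ at once.

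Now fix $x$ and $k$, and condition on $x$ being retained. For $z\ne x$, let $\hat\theta_z$ be the type of $z$ in Step~2 of the mechanism, which is absent with probability $1-1/\beta$. It demands $y_i$ with probability exactly the right side of \eqref{eq:env1}. The type $\hat\theta_x$ demands a top-$k$ resource with probability exactly the right side of \eqref{eq:env2}. Theorem~\ref{thm:compare} therefore applies with $\alpha=1$, and $x$ succeeds with conditional probability at least $\ell_{x,k}$.

She is retained with probability $1/\beta$. The repetition in Step~1 contributes a factor $1/(1-(1-1/\beta)^n)$. Hence $F_{x,k}\ge\phi^*\ell_{x,k}$.

(b) Let everyone rank the same single-seat resource $y^*$ first. Under $\hG$, the merits for $y^*$ are independent and uniform on $[0,1]$. All other merits are constant. Under $\Gamma_x$, the merit of $x$ for $y^*$ is uniform on $[0,1]$. Every other merit for $y^*$ is independently uniform on $[0,1]$ with probability $1/\beta$, and equals $-1$ otherwise. Then $\hG$ is a $\beta$-envelope of each $\Gamma_x$, and under $\Gamma_x$,
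\[
\ell_{x,1}=\int_0^1\Bigl(1-\frac{1-t}{\beta}\Bigr)^{n-1}dt=\frac{1}{n\phi^*}.
\]
A lottery that is $\phi$-fair for all the $\Gamma_x$ thus satisfies $1\ge\sum_xF_{x,1}\ge\phi/\phi^*$.
\end{proof}

The theorem turns an ordinary regression guarantee into a fairness guarantee.

\begin{corollary}\label{cor:logistic}
Let $v_{x,y}=s_{x,y}+\xi_{x,y}$, where the $\xi_{x,y}$ are independent standard logistic variables. Given scores with $|\hat s_{x,y}-s_{x,y}|\le\delta$ for all $x,y$, the principal can be $e^{-2\delta}$-fair in a market of any size.
\end{corollary}
\begin{proof}
Use logistic merits centered at $\hat s_{x,y}+\delta=s_{x,y}+a$, where $0\le a\le2\delta$. The ratio of the predicted tail to the true tail at $t$ is $(1+e^{t-s_{x,y}})/(1+e^{t-s_{x,y}-a})$, which lies in $[1,e^{2\delta}]$.
\end{proof}

The principal can also optimize utility. Let $\hat\ell_{x,k}$ be the top-$k$ probabilities of $\thin(\hG,1/\beta)$. For $\phi\le\phi^*$, maximize expected utility over lotteries subject to
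\begin{equation}\label{eq:lp}
F_{x,k}\ge(\phi/\phi^*)\,\hat\ell_{x,k}\qquad\text{for all }x,k.
\end{equation}
This is the linear program of \citet{DKSK23} with a different right-hand side, which can be estimated by their sampling procedure.

\begin{proposition}\label{prop:utility}
An optimal solution of \eqref{eq:lp} is $\phi$-fair for every $\Gamma$ of which $\hG$ is a $\beta$-envelope. It obtains at least a $1-\beta\phi$ fraction of the maximum unconstrained utility. For every $\beta>1$ and $\phi\le1/\beta$, no mechanism with this fairness property guarantees a larger fraction in all markets, even relative to the best 1-fair lottery for the true $\Gamma$.
\end{proposition}
\begin{proof}
Fairness follows from $\hat\ell_{x,k}\ge\phi^*\ell_{x,k}$. One feasible lottery runs $\thin$ with probability $\phi/\phi^*\le\beta\phi$ and otherwise picks a matching of maximum utility. This gives the utility bound.

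For the converse, extend Example~\ref{ex:pool} by a resource $y^*$ and $K$ new individuals who rank it first. Their merits for $y^*$ are as in Theorem~\ref{thm:main}(b), and they have the lowest merits elsewhere. Individual $x_0$ ranks $y^*$ immediately after the pool and has merit $2$ there. All remaining merits for $y^*$ are $-2$. The only nonzero utility is $\mu_{x_0,y^*}=1$.

If the truth is $\hG$ itself, then $x_0$ misses the pool and obtains $y^*$ with probability $1-o(1)$. So a 1-fair lottery has utility $1-o(1)$. However, for each new individual $x$, the truth may instead have $p=1/(2\beta)$ and merits for $y^*$ as in $\Gamma_x$. Then $x_0$ enters the pool with probability $1-o(1)$, independently of those merits, and $\ell_{x,1}\ge(1-o(1))\beta/K$. The mechanism must honor all $K$ possibilities. This leaves probability at most $1-\beta\phi+o(1)$ for assigning $y^*$ to $x_0$.
\end{proof}

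\subsection{Estimates That Are Accurate on Average}

A model may be badly wrong about a few individuals, and the principal may not know which. Thinning also limits the harm that these errors cause.

\begin{lemma}\label{lem:few}
Consider a market with outcome $M$ and disjoint sets $R,B$ of individuals. Form a second market by removing $R$, changing the types in $B$ arbitrarily, and then removing each remaining individual independently with probability $\epsilon>0$. Call an individual \emph{protected} if she is present in the second market, is not in $B$, and weakly prefers its outcome to $M$. The expected number of unprotected individuals is at most $|R|+\epsilon n+|B|/\epsilon$.
\end{lemma}

\begin{proof}
Begin with the bars of $M$, and leave everyone outside $R\cup B$ at her assignment in $M$. Do not yet reveal the coins that decide whether these individuals are removed. Reveal the coins of $B$, and call its surviving members \emph{free}.

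While some individual is free, move her to her favorite listed resource whose bar she passes, or leave her unmatched if there is none. If the resource now exceeds its capacity, evict its worst holder and raise the bar to just above that holder. Reveal the evicted individual's coin if it is still hidden. She disappears if the coin removes her, and otherwise she becomes free. The process ends because nobody is evicted from the same resource twice.

The number of free individuals starts at no more than $|B|$. It never increases, and it falls with every disappearance. So there are at most $|B|$ disappearances. Each coin revealed at an eviction causes a disappearance with conditional probability $\epsilon$. The expected number of evicted individuals outside $B$ who survive is therefore at most $|B|(1-\epsilon)/\epsilon$.

Finally, reveal the remaining coins and discard the removed individuals. Everyone left holds her favorite listed resource among those whose bars she passes, so the matching is envy-free in the second market. By Proposition~\ref{prop:envy}, every survivor outside $B$ who was never evicted is protected. The expected number of other individuals is at most $|R|+|B|+\epsilon n+|B|(1-\epsilon)/\epsilon$.
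\end{proof}

\begin{theorem}\label{thm:average}
Let $0<\delta<1$, and let $\Gamma$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma$ and $\hG$ can be coupled so that at most $\delta n$ rows differ in expectation. Then $\thin(\hG,1-\sqrt\delta)$ has average shortfall at most $2\sqrt\delta$.
\item[(b)] Suppose that $\hG$ has independent rows and $\KL(\Gamma\,\|\,\hG)\le\delta n$. Then $\thin(\hG,(1-\delta^{1/3})^2)$ has average shortfall at most $3\delta^{1/3}$.
\end{enumerate}
As bounds valid for all market sizes, both are optimal up to a constant factor among all mechanisms.
\end{theorem}

\begin{proof}
Under any coupling of the true and simulated markets, an individual's shortfall is at most the probability that she is unprotected. For~(a), apply Lemma~\ref{lem:few} with $R=\emptyset$ and $\epsilon=\sqrt\delta$, letting $B$ be the set of differing rows.

For~(b), let $\epsilon=\delta^{1/3}$, and view the thinning as two stages that each retain with probability $1-\epsilon$. We couple the rows one at a time, following \citet{Marton86}. Let $f$ be the density of true row $x$ given the earlier true rows, and let $g$ be the density of its prediction, with respect to a common measure. Couple the true row with the prediction and its first-stage coin as follows.
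\begin{itemize}
\item With density $\min\{f,(1-\epsilon)g\}$, the individual is retained and the two rows agree.
\item With probability $\epsilon$, she is removed, and we put her in $R$.
\item With the remaining probability $b_x=\int((1-\epsilon)g-f)^+$, she is retained, and we put her in $B$.
\end{itemize}
In the last two cases, the rows are drawn from the unused parts of their laws. Each simulated type has the same law regardless of the past, so the simulated types are independent, as required.

For every $u\ge0$, we have $1-\epsilon-u^2\le2(1-u)-\epsilon\le(1-u)^2/\epsilon$. Taking $u=\sqrt{f/g}$ and integrating against $g$ gives
\[
b_x\le\frac1\epsilon\int(\sqrt f-\sqrt g)^2\le\frac1\epsilon\,\KL(f\,\|\,g).
\]
The chain rule now gives $\E|B|\le\delta n/\epsilon$, while $\E|R|=\epsilon n$. Applying Lemma~\ref{lem:few} to the second stage bounds the average shortfall by $2\epsilon+\delta/\epsilon^2=3\delta^{1/3}$.

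The matching lower bounds are proved in Appendix~\ref{app:lower}.
\end{proof}

\subsection{Learning without a Correct Model}

Without assumptions, no finite sample determines the merit distribution of each individual. Aggregate demand can still be learned, and it is enough for fairness to groups.

Suppose that individuals are drawn independently from a population of triples $(u,r,v)$, consisting of features, a ranking and a merit vector. A \emph{predictor} draws $\hat v$ from a distribution that depends on $(u,r)$, and $\thin$ applies it independently to each individual. Let $\pi(y\mid C)$ and $\hat\pi(y\mid C)$ be the demand functions of the random types $(r,v)$ and $(r,\hat v)$.

A \emph{group} $G$ is a set of pairs $(u,r)$. Let $\pi_{G,k}(C)$ be the probability that a random individual belongs to $G$ and demands one of her top $k$ resources at $C$. Define $\hat\pi_{G,k}(C)$ in the same way using $\hat v$. Finally, let $\ell_{G,k}$ be the expected fraction of the $n$ individuals who belong to $G$ and obtain a top-$k$ resource under the true merits. Let $F_{G,k}$ be the same quantity under the mechanism.

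\begin{theorem}\label{thm:groups}
Let $\beta\ge1$ and $\gamma\ge0$, and let $\eta_y\ge0$ have sum $\eta<1$. Suppose that
\[
\hat\pi(y\mid C)\le\beta\,\pi(y\mid C)+\eta_y\qquad\text{for all }y,C.
\]
Run $\thin$ with $\rho=(1-\sqrt\eta)/(\beta+\eta)$. For every group $G$ and rank $k$ such that $\hat\pi_{G,k}(C)\ge\pi_{G,k}(C)-\gamma$ for all $C$, we have
\[
F_{G,k}\ge(\ell_{G,k}-2\sqrt\eta-\gamma)/\beta .
\]
This holds for every $n$ and every choice of capacities.
\end{theorem}

\begin{proof}
We represent the additive errors by extra competitors. An \emph{intruder at $y$} is the type that lists only $y$, with merit $+\infty$. Form an intermediate market from the true one in two steps. First, independently turn each individual into an intruder at $y$ with probability $\eta_y/(\beta+\eta)$, and leave her unchanged with the remaining probability $\beta/(\beta+\eta)$. Then remove each individual with probability $\sqrt\eta$.

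In this market, an individual is present and unchanged with probability $\rho\beta$. She is present as an intruder at $y$ with probability $\rho\eta_y$. If $C_y\ne\emptyset$, she thus demands $y$ with probability
\[
\rho\bigl(\beta\pi(y\mid C)+\eta_y\bigr)\ge\rho\,\hat\pi(y\mid C).
\]
The right side is the demand function of a type simulated by the mechanism. If $C_y=\emptyset$, both demand probabilities are $0$.

Let $P_x$ be the probability that $x$ belongs to $G$ and obtains a top-$k$ resource when she has her true type and everyone else has an intermediate type. Condition on the triple of $x$, and apply Theorem~\ref{thm:compare} with her type held fixed. It shows that replacing the other types by simulated ones does not lower this probability. Next condition on the other types. By Lemma~\ref{lem:list}(a) and the hypothesis on $G$, replacing her merits by predicted ones lowers the probability by at most $\gamma$. Since she is retained with probability $\rho$,
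\[
F_{G,k}\ge\rho\Bigl(\frac1n\sum_xP_x-\gamma\Bigr).
\]

It remains to compare the intermediate market with the true one. At most $\eta n$ individuals become intruders in expectation. By Lemma~\ref{lem:few}, at most $2\sqrt\eta\,n$ are unprotected in expectation; if $\eta=0$, everyone is protected. The quantity $\rho\beta P_x$ is the probability that, in the intermediate market, $x$ is present, unchanged, in $G$, and given a top-$k$ resource. Hence
\[
\frac1n\sum_x\rho\beta P_x\ge\ell_{G,k}-2\sqrt\eta .
\]
Combining the last two displays with $\rho\le1/\beta$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:agnostic}
Suppose that merits take values in $\{1,\dots,L\}$, where $L\ge2$. Let $\mathcal G$ be a finite family of possibly overlapping groups, and let $\epsilon,\zeta\in(0,1)$. From
\[
\mathrm{poly}\bigl(m,\log L,\log|\mathcal G|,1/\epsilon,\log(1/\zeta)\bigr)
\]
labeled individuals, one can learn a predictor and a retention probability with the following guarantee. With probability at least $1-\zeta$, we have $F_{G,k}\ge\ell_{G,k}-\epsilon$ simultaneously for all $G\in\mathcal G$, all $k$, all $n$ and all capacities. The population distribution is arbitrary.
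\end{corollary}

\begin{proof}
The quantities $\pi(y\mid C)$ and $\pi_{G,k}(C)$ are expectations of Boolean tests $T(u,r,v)$. There are at most $J=m(|\mathcal G|+1)(L+1)^m$ distinct tests. Put $\tau=\epsilon^2/(32m)$, and start with the uniform predictor.

While the true and predicted means of some test differ by more than $\tau$ on the sample, update the predictor. Multiply the predicted probability of each $v$ by $e^{\pm\tau T(u,r,v)}$ and renormalize, taking the positive sign if the true mean is larger. By Hoeffding's lemma, each update lowers the empirical log loss by at least $\tau^2-\tau^2/8$. This loss starts at $m\ln L$ and is nonnegative, so there are at most $Q=2m\ln L/\tau^2$ updates.

The output is one of at most $(2J+1)^Q$ predictors. By Hoeffding's inequality and a union bound, $O((Q\log J+\log(1/\zeta))/\tau^2)$ samples ensure with probability at least $1-\zeta$ that every test has population error at most $2\tau$. Apply Theorem~\ref{thm:groups} with $\beta=1$ and $\eta_y=\gamma=2\tau$. The loss is $2\sqrt{2m\tau}+2\tau\le\epsilon$.
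\end{proof}

The corollary bounds the sample size only. The learner may take time exponential in $m$.

\subsection{Separate Models for Separate Resources}

The definition of an envelope conditions on the other merits. Some such control over dependence is necessary.

\begin{theorem}\label{thm:columns}
Consider a one-to-one market in which the principal knows the exact distribution of each column of $V$, and nothing else about $\Gamma$. There is always a lottery that is $n^{-1/2}$-fair for every consistent $\Gamma$. For every $n\ge2$, there is an instance in which no lottery guarantees more than $5n^{-1/2}$, even if the rows are known to be independent.
\end{theorem}

\begin{proof}
Let $\bar\ell_{x,k}$ be the supremum of $\ell_{x,k}$ over consistent distributions, with $\bar\ell_{x,0}=0$. Fix a set $S$ of resources, and let $k_x$ be the length of the longest prefix of $x$'s ranking that lies in $S$. For $y\in S$, let $A_y$ be the set of individuals whose prefix contains $y$.

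If a stable matching gives $y$ to $x\in A_y$, then every member of $A_y$ who beats $x$ at $y$ also obtains a resource in $S$. So $x$ is among the best $|S|$ members of $A_y$ in column $y$. The probability of this last event is the same for every consistent $\Gamma$, and its sum over $x\in A_y$ is at most $|S|$. Therefore
\[
\sum_x\bar\ell_{x,k_x}\le\min\{|S|^2,n\}\le|S|\sqrt n .
\]
Give each pair $(x,k)$ a supply of $(\bar\ell_{x,k}-\bar\ell_{x,k-1})/\sqrt n$, to be sent to the top $k$ resources of $x$. The display is Hall's condition for this transportation problem. Complete a solution to a doubly stochastic matrix, and take its Birkhoff--von Neumann decomposition. The resulting lottery is $n^{-1/2}$-fair.

For the converse, let everyone have the ranking $1,2,\dots,n$, and put $s=\lceil\sqrt{2n}\rceil$. In each of the first $s$ columns, the merits are independently $1$ with probability $1/s$ and $0$ otherwise. All other merits are $0$. Define $\Gamma_x$, with independent rows, as follows. Individual $x$ has merit $1$ at exactly one uniformly random resource $j\le s$. Every other individual is \emph{strong} with probability $1/s$. A strong individual has merit $1$ at all of the first $s$ resources, and the others have merit $0$ everywhere. Each $\Gamma_x$ has the prescribed columns.

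Let $Z$ be the number of strong individuals. If $x$ obtains none of the resources $1,\dots,j$, then stability forces a strong individual to hold $j$. It then forces strong individuals to hold $1,\dots,j-1$ as well, so $Z\ge j$. Under $\Gamma_x$, therefore, $\ell_{x,s}\ge1-\E[Z]/s\ge1/2$. A lottery that is $\phi$-fair for all the $\Gamma_x$ satisfies $\phi n/2\le s$, which gives $\phi\le5n^{-1/2}$.
\end{proof}

\section{Extensions}

\paragraph{Beyond Uniform Accuracy.}
Suppose that the envelope inequalities hold with a factor $\beta_x$ in row $x$. Retain $x$ with probability $1/\beta_x$. The proof of Theorem~\ref{thm:main} then gives $F_{x,k}\ge\ell_{x,k}/\beta_x$. Each individual's guarantee depends only on the accuracy of her own predictions, however loose the envelopes of the others are.

\paragraph{Beyond Independent Predictions.}
Merits may be strongly correlated through latent variables, such as an individual's general ability. If the law of these variables is known and an envelope is available conditional on them, the principal can draw them first. Theorem~\ref{thm:main}(a) then holds by averaging. Alternatively, suppose that the rows are independent and that each predicted row has a density between $\alpha$ and $\beta$ times the true one. Theorem~\ref{thm:compare} shows that $\thin(\hG,1/\beta)$ is $(\alpha/\beta)$-fair, whatever the dependence within rows.

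\paragraph{Beyond Bounded Tail Ratios.}
Replace the noise in Corollary~\ref{cor:logistic} by standard Gaussian noise. Fix $\zeta\in(0,1)$, put $T=\sqrt{2\ln(n^2/\zeta)}$, and cap both the true and the predicted merits at $\hat s_{x,y}+\delta+T$. The cap changes the true matrix with probability at most $\zeta$. The Gaussian hazard rate at $t$ is at most $\max\{t,0\}+1$. So the capped prediction is an envelope of the capped truth with $\beta=e^{2\delta(T+2\delta+1)}$, and $F_{x,k}\ge(\ell_{x,k}-\zeta)/\beta$ for all $x,k$.

\section{Future Work}

An envelope charges an individual for her worst prediction, even if it concerns a resource that she is unlikely to obtain. A guarantee in terms of accuracy near the realized cutoffs would be useful when merits are observed only for matched pairs.

Our tightness results concern the worst case. A particular instance may admit a fairer lottery, and it would be useful to compute the best one efficiently. It is also open whether the learner of Corollary~\ref{cor:agnostic} can be made computationally efficient, and what the optimal dependence of its sample size on the number of resources is.

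\appendix

\section{Tightness of the Average Guarantees}\label{app:lower}

Both lower bounds in Theorem~\ref{thm:average} use markets made of identical blocks. A block has $K$ \emph{uncertain} individuals, $\Lambda$ \emph{certain} individuals, and $K+\Lambda$ single-seat resources. Its members rank these resources first, in a common order. Each individual has the same merit for all resources. Gale--Shapley therefore assigns the resources of each block to its own members in order of merit.

The certain individuals $1,\dots,\Lambda$ have fixed merits in decreasing order. Each uncertain individual is independently either \emph{high}, meaning above all of them, or \emph{low}, meaning below all of them. If $Z$ individuals are high, then certain individual $i$ obtains her choice number $Z+i$.

Each block has a predicted law $\PP_0$ and an alternative law $\PP_1$, with entitlements $\ell^0$ and $\ell^1$. We will choose these laws, together with integers $z_0$ and $w$, so that $0\le z_0\le K$, $w$ divides $\Lambda$, and
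\begin{equation}\label{eq:separate}
\PP_0[Z\ge z_0+w]\ge\tfrac34,\qquad\PP_1[Z\le z_0]\ge\tfrac34 .
\end{equation}

\paragraph{One block.}
Fix any lottery, and let $S_0$ and $S_1$ be the total shortfall in the block under the two laws. For $0\le j<\Lambda/w$, consider the certain individuals $I=\{jw+1,\dots,jw+w\}$ and the rank $k=z_0+jw+w$. By \eqref{eq:separate}, each $i\in I$ has $\ell^0_{i,k}\le1/4$ and $\ell^1_{i,k}\ge3/4$. Summing over the members of the block gives $\sum_xF_{x,k}\le k=\sum_x\ell^0_{x,k}$. Hence
\[
\sum_{i\in I}F_{i,k}\le\sum_{i\in I}\ell^0_{i,k}+S_0\le w/4+S_0 .
\]
Under $\PP_1$, the members of $I$ thus have total shortfall at least $w/2-S_0$. Summing over $j$ shows that $S_0\ge w/4$ or $S_1\ge\Lambda/4$.

\paragraph{Many blocks.}
For any integer $t\ge1$, take $2t\Lambda/w$ independent blocks, and let $\hG$ use $\PP_0$ in all of them. If at least half of the blocks have $S_0\ge w/4$, let $\Gamma=\hG$. Otherwise, at least $t$ blocks have $S_1\ge\Lambda/4$, and we obtain $\Gamma$ by switching $t$ of these to $\PP_1$. In both cases the total shortfall is at least $t\Lambda/4$. Since $n=2t\Lambda(K+\Lambda)/w$, the average shortfall is at least
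\[
\frac{w}{8(K+\Lambda)} .
\]

\paragraph{Parameters for part (a).}
Take $K=w=1$, $z_0=0$ and $\Lambda=\lceil\delta^{-1/2}\rceil$. The uncertain individual is always high under $\PP_0$ and always low under $\PP_1$. At most $t\le\delta n$ rows differ, and the average shortfall is at least $1/(8(\Lambda+1))=\Omega(\sqrt\delta)$.

\paragraph{Parameters for part (b).}
Let $w$ be the least even integer that is at least $\max\{8,(9/\delta)^{1/3}\}$. Take $K=\Lambda=w^2$ and $z_0=w^2/2-2w$. Each uncertain individual is high with probability $1/2$ under $\PP_0$ and $1/2-3/w$ under $\PP_1$. The means of $Z$ are $w^2/2$ and $w^2/2-3w$, and its variance is at most $w^2/4$. Chebyshev's inequality therefore gives \eqref{eq:separate}.

Relative entropy is at most the $\chi^2$ divergence, so each switched block contributes at most $4K(3/w)^2=36$ to it. Since $n=4tw^3$,
\[
\KL(\Gamma\,\|\,\hG)\le36t=9n/w^3\le\delta n .
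\]
The average shortfall is at least $1/(16w)=\Omega(\delta^{1/3})$. \qed

\end{document}
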